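# Sharp sample sizes for measuring the association among modular gene networks of multiple cancer diseases

Claude

*Autonomous unpublished manuscript*

**Abstract** Co-expression networks of several cancers are often estimated from small cohorts and then compared through a degree of association. We determine how many patients such a comparison needs. The model has $N$ genes, Gaussian expression levels, and true networks whose joint connected components come from a fixed, known finite list. For $\kappa\log N$ patients and every continuous measure that ignores gene names, we find the exact limit of the minimax error, except at finitely many $\kappa$. The limit is a step function whose steps are located by a variational formula, and it is attained without clustering. Measures that depend only on gene pairs can be estimated from cohorts growing arbitrarily slowly. Every other measure has a sharp threshold of order $\log N$, which we evaluate for the fraction of common modules in the limit of weak correlation. We also treat arbitrary correlation matrices with eigenvalues between a positive constant and a small power of $N$. With at most a small multiple of $\log N$ patients, the standardized data without gene names are asymptotically equivalent to independent scaled chi-square variables. Their scales depend only on the joint histogram of pairwise correlations.

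**Keywords** Gene coexpression data · Degree of association · Network motifs · Minimax estimation · Asymptotic equivalence

## 1 Introduction

High-throughput studies measure thousands of genes in each of many cancers. Genes are grouped into modules by their co-expression, and cancers are compared by the modules they share. Liu and Ng (2022) do both at once, alternating between spectral clustering and an update of the degree of association between each two networks. They report associations among four cancers from 2831 genes, with 32 patients in the smallest cohort. They support these values by counting the genes in common clusters.

Such numbers are meant to describe the diseases, but they are computed from estimated networks. With many genes and few patients, almost every estimated edge can be false. This raises a question that precedes the choice of algorithm: which measures of association can be calculated accurately, and from how many patients?

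In this paper, we answer the question for standardized Gaussian data as the number of genes $N$ grows.

1. For networks whose joint components come from a known finite list, we assign a threshold to every motif. With $\kappa\log N$ patients, the densities of the motifs with thresholds below $\kappa$ can be estimated. A continuous measure not determined by these densities cannot. This gives the exact limiting minimax error of every such measure, away from finitely many $\kappa$ (Theorem 1).
2. Suppose in addition that modules have at most $v\ge4$ genes and internal correlation $r$. As $r\to0$, the threshold for counting common modules of size $v$ is asymptotic to $\frac{4}{vr^2}\cdot\frac{\sqrt v-1}{\sqrt v+1}$ (Theorem 2). This is below the threshold for finding them.
3. For general correlation matrices satisfying an eigenvalue bound, and at most $c_0\log N$ patients, we identify the whole limiting experiment. It contains information about gene pairs only (Theorem 3).

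Section 2 discusses earlier work, and Sect. 3 introduces the model and the estimator. The theorems are stated in Sect. 4, and Sect. 5 describes their limits. The proofs are in the Appendix.

## 2 Related work

Three lines of research bear on the problem.

### 2.1 Clustering and association for multiple graphs

Chen et al. (2017) coupled several graphs in one block matrix, and Liu and Ng (2022) learned the coupling from the data. Langfelder et al. (2011) proposed statistics for module preservation. Bunea et al. (2020) found minimax conditions for recovering clusters of variables. Wang and Hu (2026) obtained sharp thresholds for recovering hidden tuples of correlated Gaussian vectors, and Hou and Liu (2026) studied the recovery of hidden weighted graphs.

Recovery is sufficient for estimating an association, but these results do not say whether it is necessary.

### 2.2 Estimation without recovery

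A sparse mixture can be detected, and its proportion estimated, before most of its members can be identified (Ingster 1997; Donoho and Jin 2004; Cai et al. 2007). Our thresholds compare a signal count with the square root of a background count, as that theory does. The constant in Theorem 2 is the one suggested by Ingster's boundary.

Fan et al. (2015) studied entrywise functionals of sparse correlation matrices, and Chang et al. (2022) corrected subgraph counts for edge noise. Gao and Ma (2022) tested the equality of two-cluster structures. Skeja et al. (2026) found sharp thresholds for counting planted communities with low-degree polynomials.

These works treat particular functionals or restricted classes of procedures. To our knowledge, no sharp classification of all measures of a co-expression network was known. It requires a lower bound between two models that both contain order $N$ hidden, overlapping motifs.

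### 2.3 Unordered samples

Efron (2007) showed that pairwise gene correlations govern the variance of a histogram of test statistics. Bai and Hsing (2005) and Jiao et al. (2025) determined when a hidden matching between two samples can be distinguished from independence. The relevant likelihoods are permanents, which were approximated by McCullagh (2014) and bounded by Han and Niles-Weed (2024) and Liang and Han (2025). Shvets (2026) derived Gaussian limits for shuffled histograms.

Theorem 3 allows general Gaussian dependence in place of a matching, allows growing dimension, and covers all bounded decision problems that ignore gene names.

Our proofs borrow the decomposition of Hoeffding (1948), the device of hiding among clones from Feldman et al. (2021), and the second-order Poincaré method of Chatterjee (2009).

## 3 The proposed model

### 3.1 Gene profiles and modular networks

There are $N$ genes and a fixed number $M$ of cancers. Cancer $m$ has $n_m$ patients, whose expression vectors are Gaussian with unknown means, unknown variances and correlation matrix $R_m$. All patients are independent.

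Centering and normalizing the values of gene $u$ in cancer $m$ gives a unit vector $x_m(u)\in\mathbb R^{p_m}$, where $p_m=n_m-1$. These vectors are distributed as the normalized rows of a matrix with $p_m$ independent $\mathcal N(0,R_m)$ columns. Their inner products are the Pearson correlations $\hat R_m(u,w)$.

The *profile* $x(u)=(x_m(u))_m$ lies in a product of spheres $\Omega$, whose uniform law is denoted by $Q$. An *estimator* is any function of the profiles.

A *pattern* on a finite set of genes is an $M$-tuple $G$ of positive definite correlation matrices. We write $P_G$ for the law of its profiles. Two genes are adjacent if they are correlated in some cancer, and $c(G)$ is the number of connected components.

Fix a finite list $\mathcal H$ of connected patterns, taken up to relabeling and called *motifs*. We require that every connected restriction of a motif to a subset of its genes be a motif. Let $s$ be the largest motif size. A pattern is *modular* if all its components are motifs, and $\mathcal M_j$ denotes the modular patterns on $\{1,\dots,j\}$. The unknown network is $R\in\mathcal M_N$.

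### 3.2 Degree of association and other measures

For $H\in\mathcal H$, let $f_H(R)$ be the number of gene sets on which $R$ restricts to a copy of $H$, divided by the number of genes. The vector $f(R)$ lies in the rational polytope
$$\Pi=\operatorname{conv}\{f(H):H\in\mathcal H\}.$$
Every rational point of $\Pi$ arises from a modular pattern. A triangular linear system recovers the component frequencies from $f(R)$. Thus, for given $N$, this vector describes $R$ completely up to gene names.

A *measure* is any continuous function $T$ on $\Pi$. We write $T(R)=T(f(R))$, and call $T$ *pairwise* if it depends only on the densities of two-gene motifs.

The main example is the *module model*. Here $R_m=I+rA_m$ with $0<r<1$, and $A_m$ is the adjacency matrix of a disjoint union of cliques, called modules, of size at most $v$. The list $\mathcal H$ contains all connected patterns of this form with at most $s$ genes.

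Let the $K_m$ columns of $X_m$ be the normalized module indicators, including those of single genes. They are leading eigenvectors of $A_m$. Liu and Ng use the formula $|\mathrm{Tr}(X_iX_l^T)|/(\|X_i\|_F\|X_l\|_F)$. We evaluate it on the true, uncoupled networks, pad with zero columns, and maximize over rotations of the bases. This gives
$$B_{il}=\frac{\|X_i^TX_l\|_*}{\sqrt{K_iK_l}},$$
where $\|\cdot\|_*$ is the nuclear norm. The numerator and the $K_m$ are additive over components, so $B_{il}$ is a measure. So is $T_{\rm com}$, the fraction of genes in modules of size $v$ common to all cancers.

### 3.3 Motif thresholds and the counting method

Fix cohort proportions $\omega_m>0$ with sum one, and let
$$n_m=(\kappa\omega_m+o(1))\log N. \tag{1}$$
For patterns $C,G$ on the same genes, define
$$I_G(C)=\sum_m\omega_m\min_D \mathrm{KL}\big(\mathcal N(0,DC_mD)\,\big\|\,\mathcal N(0,G_m)\big),$$
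where $D$ ranges over positive diagonal matrices. This vanishes only at $C=G$. For a motif $H$ on $j$ genes, put
$$\Theta_\kappa(H)=\max_C\ \min_{G\in\mathcal M_j}\Big\{2\big(1-\kappa I_H(C)\big)-\big(c(G)-\kappa I_G(C)\big)\Big\}, \tag{2}$$
where $C$ ranges over all patterns on $j$ genes. The *threshold* of $H$ is
$$\kappa(H)=\inf\{\kappa>0:\Theta_\kappa(H)\ge0\}.$$

The two terms in Eq. (2) have a simple meaning. About $N^{1-\kappa I_H(C)}$ true copies of $H$ have Pearson matrices near $C$. So do up to $N^{c(G)-\kappa I_G(C)}$ tuples with true pattern $G$. The first number must exceed the square root of the second.

Algorithm 1 counts these tuples, with weights that cancel the background exactly in expectation. Let $\mathcal V$ consist of zero and all off-diagonal entries of motifs.

---

**Algorithm 1** Estimation of a motif density without clustering

**Input:** a motif $H$ on $j\ge2$ genes, and data with $\kappa>\kappa(H)$.

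**Step 1:** Choose $\kappa_0\in(0,\kappa)$ with $\Theta_{\kappa_0}(H)\ge0$, a corresponding maximizer $C$, and small $\delta,\delta'>0$. In each cancer, reserve a bounded number of patients for Step 3. Split the others into two groups, the first of size $\lfloor(1-\delta)\kappa_0\omega_m\log N\rfloor$.

**Step 2:** For each ordered tuple $\mathbf u$ of $j$ distinct genes, let $E(\mathbf u)$ be the event that its Pearson matrices are within $\delta'$ of $C$ in the first group and within $\delta'$ of $H$ in the second.

**Step 3:** For each $m$, each $a<b$ and each $\varrho\in\mathcal V\setminus\{H_m(a,b)\}$, take a new pair of reserved patients of cancer $m$. Let $\Delta(u)$ be the difference of their values at gene $u$, and form
$$\operatorname{sgn}\big(\Delta(u_a)\Delta(u_b)\big)-\tfrac2\pi\arcsin\varrho .$$
Let $\psi(\mathbf u)$ be the product of these factors.

**Step 4:** Output
$$\hat f_H=\frac{\sum_{\mathbf u}\psi(\mathbf u)\mathbf 1_{E(\mathbf u)}}{N\,|\mathrm{Aut}\,H|\;\mathbb E_H[\psi]\;P_H(E)} .$$

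---

## 4 Theoretical results

### 4.1 Modular networks

**Theorem 1** *Fix $\mathcal H$ and a measure $T$. Assume Eq. (1), where $\kappa>0$ differs from the finitely many thresholds $\kappa(H)$. Then*
$$\lim_{N\to\infty}\ \inf_{\hat T}\sup_{R\in\mathcal M_N}\mathbb E\,|\hat T-T(R)|
=\frac12\max\big\{T(f)-T(f'):\ f,f'\in\Pi,\ f_H=f'_H\text{ whenever }\kappa(H)<\kappa\big\}.$$
*The limit is attained by a function of the outputs of Algorithm 1.*

The lower bound places no restriction on computation, while the upper bound examines only $O(N^s)$ tuples.

Let $\kappa(T)$ be the least $\kappa\ge0$ such that $T$ is a function of the densities $f_H$ with $\kappa(H)\le\kappa$.

**Corollary 1** *A measure $T$ can be estimated consistently, uniformly over $\mathcal M_N$, if $\kappa>\kappa(T)$, and cannot if $\kappa<\kappa(T)$. If $T$ is not pairwise, then $0<\kappa(T)<\infty$. If $T$ is pairwise, it can be estimated consistently whenever $\min_m n_m\to\infty$, however slowly.*

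#### 4.1.1 Common clusters analysis

Consider the module model with $M\ge2$, $v\ge4$ and $s\ge v^2$. In the following two networks, cancers $2,\dots,M$ have identical modules.

- **Network I.** A fraction $1-2/v$ of the genes lie in common modules of size $v$. The others lie in $v\times v$ grids, whose rows are modules of cancer 1 and whose columns are modules of cancer 2.
- **Network II.** The modules of cancer 1 have size $v$ and are arranged in pairs. Those of cancer 2 are obtained by exchanging one gene within each pair.

In both networks every gene has $v-1$ partners in each cancer, and on average $(v-1)(v-2)/v$ of them are shared. Hence all two-gene densities agree. The remaining columns of Table 1 follow directly from the definitions, and show that $T_{\rm com}$ and $B_{12}$ are not pairwise.

**Table 1** Two networks with the same pair densities

| | Fraction of edges shared | $T_{\rm com}$ | $B_{12}$ |
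|---|---|---|---|
| Network I | $1-2/v$ | $1-2/v$ | $1-2/v+2/v^2$ |
| Network II | $1-2/v$ | $0$ | $1-1/v$ |

**Theorem 2** *In the module model with $M\ge2$, $v\ge4$ and $s\ge v^2$,*
$$\lim_{r\to0}r^2\kappa(T_{\rm com})=t_v:=\frac4v\cdot\frac{\sqrt v-1}{\sqrt v+1}.$$
*Moreover, $\liminf_{r\to0}r^2\kappa(T)\ge t_v$ for every measure $T$ that is not pairwise, including $B_{12}$.*

#### 4.1.2 Comparison with module recovery

The model of Wang and Hu (2026) corresponds to a network consisting of common modules, with the position of each gene within its module revealed. Even with this help, their weak-correlation threshold for finding a positive fraction of the modules is $\kappa r^2=4/v$.

Counting the modules therefore takes fewer patients than finding them, by a factor $(\sqrt v-1)/(\sqrt v+1)$ or better. For $v=4$ this factor is one third.

### 4.2 General networks

We now drop the list $\mathcal H$. For $k\in\{0,1,\dots\}^M$, let $\mathcal S_k\subset L^2(Q)$ be spanned by products of spherical harmonics of degrees $k_1,\dots,k_M$, and let $d_k=\dim\mathcal S_k$. By the addition theorem, an orthonormal basis of $\mathcal S_k$ satisfies
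$$\sum_e e(x(u))\,e(x(w))=d_k\,g_k(\hat R(u,w)),$$
where $g_k$ is a product of Gegenbauer polynomials normalized to equal one at $(1,\dots,1)$.

Let $\lambda_k(\varrho)$ be the mean of $g_k(\hat R(u,w))$ when $R(u,w)=\varrho\in[-1,1]^M$. Define
$$\Gamma_k(R)=1+\frac1N\sum_{u\ne w}\lambda_k\big(R_1(u,w),\dots,R_M(u,w)\big).$$

Two experiments are within *Le Cam distance* $\delta$ if each can be converted into the other, with total variation error at most $\delta$ for every $R$, by a randomization not depending on $R$.

**Theorem 3** *Fix $0<\epsilon\le1/2$ and put $\eta=10^{-3}$. There is $c_0>0$ with the following property. Let $n_m\ge3$ and $\sum_mn_m\le c_0\log N$. Let $R$ range over all patterns with $\epsilon I\preceq R_m\preceq N^\eta I$. Then these experiments are within Le Cam distance $O(N^{-\eta})$:*

*(i) observing the unordered collection of profiles $\{x(u)\}$;*

*(ii) observing independent variables $\Gamma_k(R)\,\chi^2_{d_k}$ for all $k\ne0$.*

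Discarding gene names does not change the minimax risk of a problem invariant under relabeling, since the genes can be renamed at random.

In this regime, then, two networks with the same joint histogram of correlations cannot be told apart up to relabeling. This holds whatever their modules or spectra. For example, any algorithm given the genes in random order has asymptotically the same output law on Networks I and II. The order $\log N$ is optimal, because Theorem 1 separates these networks for large $\kappa$.

For sparse networks, edge overlaps can still be estimated without knowing the correlation values. For nonempty $S\subseteq\{1,\dots,M\}$, let $No_S$ be the number of gene pairs correlated in every cancer of $S$. The estimator below is a centered count of the kind used by Chang et al. (2022).

**Proposition 1** *Suppose that each gene has at most $s$ neighbors and that all nonzero correlations have modulus at least $r$. Let $\pi_m$ be the probability that $|\hat R_m(u,w)|\ge r/2$ for independent genes, and put*
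$$\hat o_S=\frac1N\sum_{u<w}\prod_{m\in S}\Big(\mathbf 1\{|\hat R_m(u,w)|\ge r/2\}-\pi_m\Big).$$
*Then $\mathbb E(\hat o_S-o_S)^2\le c_1\exp(-c_2r^2\min_mn_m)$ for every $N$, where $c_1,c_2>0$ depend only on $M$ and $s$.*

In particular, the index $o_{\{i,l\}}/\sqrt{o_{\{i\}}o_{\{l\}}}$ of Fowlkes and Mallows (1983) can be estimated to any fixed accuracy from a number of patients independent of $N$, provided its denominator is bounded away from zero.

## 5 Concluding remarks

The choice of a degree of association determines how many patients are needed. In modular Gaussian networks, pairwise measures need only a diverging cohort, while every other measure has a sharp logarithmic threshold given by Eq. (2).

The results are asymptotic and do not assess any particular dataset. Theorem 1 assumes bounded joint components and a known finite set of correlation values, and it leaves the critical values of $\kappa$ open. Theorem 3 needs neither assumption, but its constant $c_0$ is small. Sharp constants for a continuum of correlation values, or for modules whose overlaps form a giant component, remain open.

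## Appendix: Proofs

### A.1 Large deviations of Pearson matrices

For $G\in\mathcal M_j$, let $\ell_G=dP_G/dQ^j$. Let $\hat C$ be the tuple of Pearson matrices of the $j$ genes, and let $\mathbf I$ be the pattern of isolated genes.

**Lemma 1** *Assume Eq. (1). The function $I_{\mathbf I}-I_G$ extends continuously to singular correlation matrices, and uniformly on $\Omega^j$,*
$$\ell_G=N^{\kappa(I_{\mathbf I}-I_G)(\hat C)+o(1)}.$$
*Under $P_G$, $\hat C$ satisfies a large deviation principle with speed $\log N$ and rate $\kappa I_G$. With $W=\max_{G\in\mathcal M_j}N^{c(G)}\ell_G$,*
$$\int \ell_H^2/W\,dQ^j\le N^{\Theta_\kappa(H)-2+o(1)}. \tag{3}$$

*Proof* Consider one cancer and drop the index $m$. Under $Q^j$, the Lebesgue density of $\hat C$ is proportional to $(\det C)^{(p-j-1)/2}$. This gives a large deviation principle with speed $p$ and rate $-\frac12\log\det C$. Polar coordinates give
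$$\ell_G=(\det G)^{-p/2}\,\frac{\Psi(G^{-1}\circ\hat C)}{\Psi(I)},\qquad \Psi(A)=\int_{\mathbb R_+^j}e^{-p\rho^TA\rho/2}\prod_a\rho_a^{p-1}\,d\rho,$$
where $\circ$ is the entrywise product.

By Schur's theorem, the eigenvalues of $G^{-1}\circ C$ lie between the extreme eigenvalues of $G^{-1}$, even for singular $C$. Laplace's method therefore shows that $p^{-1}\log\ell_G$ converges uniformly to the continuous function
$$\max_D\Big\{\log\det D-\tfrac12\log\det G-\tfrac12\mathrm{Tr}(G^{-1}DCD)+\tfrac j2\Big\}.$$
This equals $-\frac12\log\det C-\min_D\mathrm{KL}(\mathcal N(0,DCD)\|\mathcal N(0,G))$, and it vanishes for $G=I$. Multiplying over cancers proves the first claim. The others follow from Varadhan's lemma under $Q^j$. □

Since $I_G-I_H$ is bounded and $I_H\to\infty$ at singular matrices, the maximum in Eq. (2) is attained. Taking $C=H$ shows that $\kappa(H)<\infty$, and that $\kappa(H)=0$ for $j\le2$. Taking $G=\mathbf I$ gives $\Theta_\kappa(H)\le2-j+O(\kappa)$, so $\kappa(H)>0$ for $j\ge3$.

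### A.2 Analysis of Algorithm 1

**Lemma 2** *If $\kappa>\kappa(H)$, then for suitable $\delta,\delta'$ the estimator $\hat f_H$ is unbiased and has variance $O(N^{-\gamma})$ for some $\gamma>0$, uniformly over $\mathcal M_N$. Moreover, $\Theta_\kappa(H)>0$.*

*Proof* Put $h(\mathbf u)=\psi(\mathbf u)\mathbf 1_{E(\mathbf u)}$. Its factors use disjoint sets of patients, so they are independent. If $\mathbf u$ has true pattern $G$, each sign in Step 3 has mean $\frac2\pi\arcsin G_m(a,b)$. Hence $\mathbb E_G\psi=0$ for $G\ne H$, and $\mathbb E_H\psi$ is a nonzero constant. This proves unbiasedness.

Suppose that $\mathbf u$ meets at least two components of $R$, and choose one of them. Since $H$ is connected, there are $a,b,m$ with $H_m(a,b)\ne0$, with $u_a$ in the chosen component and $u_b$ outside it. The corresponding factor with $\varrho=0$ contains the symmetric sign of $\Delta(u_a)$. Therefore $h(\mathbf u)$ has mean zero given all data outside that component.

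It follows that $h(\mathbf u)$ and $h(\mathbf u')$ are uncorrelated unless the tuples meet the same set of components. Indeed, suppose that $\mathbf u$ meets a component which $\mathbf u'$ misses. Then either the preceding paragraph applies, or $\mathbf u$ lies inside that component and the terms are independent.

Each tuple shares its set of components with $O(1)$ tuples, and $O(N^{c(G)})$ tuples have pattern $G$. Thus
$$\operatorname{Var}\hat f_H=O\Big(\sum_{G\in\mathcal M_j}\frac{N^{c(G)}P_G(E)}{N^2P_H(E)^2}\Big). \tag{4}$$

Put $\kappa_1=(1-\delta)\kappa_0$. By Lemma 1, the term of $G$ is at most $N^{-\gamma_G+\delta''}$ for large $N$, where $\delta''\to0$ as $\delta'\to0$ and
$$\gamma_G=2-c(G)-\kappa_1\big(2I_H(C)-I_G(C)\big)+(\kappa-\kappa_1)I_G(H).$$
The inequality $\Theta_{\kappa_0}(H)\ge0$ gives $\kappa_0I_H(C)\le1$, so $\gamma_H\ge\delta$. For $G\ne H$ it gives $\gamma_G\ge(\kappa-\kappa_0)I_G(H)-O(\delta)$. Choosing first $\delta$ and then $\delta'$ small makes the sum in Eq. (4) $O(N^{-\gamma})$.

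Finally, the Cauchy–Schwarz inequality gives
$$P_H(E)^2\le\int\ell_H^2/W\,dQ^j\cdot\sum_GN^{c(G)}P_G(E).$$
Together with Eq. (3), this yields $\Theta_\kappa(H)\ge\gamma$. □

### A.3 The lower bound

For a signed measure $\mu$ on $\Omega^j$, let $[\mu]$ be its image when the order of the points is forgotten. The product $[\mu][\nu]=[\mu\otimes\nu]$ is commutative, and the total variation norm $\|\cdot\|$ is submultiplicative.

Let $L_a$ be the Markov operator that replaces coordinate $a$ by an independent uniform point. Applied to $P_G$, it isolates gene $a$. Put
$$\mu^\circ=\prod_a(1-L_a)\mu,\qquad \bar L=\prod_a\frac{1+L_a}2 .$$

The next lemma shows that a vanishing fraction of suitably chosen genes hides every motif below its threshold.

**Lemma 3** *Fix an integer $k$ and assume Eq. (1). There is a random modular pattern on a deterministic number $o(N)$ of genes, whose unordered profiles have a law $\mathcal Z$ satisfying*
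$$\big\|[P_H^\circ]\,\mathcal Z\big\|=o(1/N)$$
*for every modular $H$ on at most $k$ genes that is either disconnected, or connected with $\Theta_\kappa(H)<0$.*

*Proof* Let $b=\lfloor N/\log N\rfloor$. For $G\in\mathcal M_j$ with $j\le k$, define
$$\mathcal B_G=\frac1b\sum_{i=0}^{b-1}[P_G]^i[Q^j]^{b-1-i}.$$
This describes a uniformly random number of copies of $G$, completed by isolated genes. Let
$$\mathcal Z=\prod_{j\le k}\prod_{G\in\mathcal M_j}\mathcal B_G^2\ \cdot\prod_{G\in\mathcal H}[\bar LP_G]^{sb}.$$
Each factor is a mixture of laws of modular patterns, and the total number of genes is $O(b)$.

*Disconnected patterns.* Telescoping gives $\|([P_G]-[Q^j])\mathcal B_G\|\le2/b$. For a nonempty modular $H_1$ on $j$ genes, $P_{H_1}^\circ$ is a signed sum of $2^j$ differences $P_G-Q^j$. Hence $\|[P_{H_1}^\circ]\prod_G\mathcal B_G\|=O(1/b)$.

If $H$ is the disjoint union of $H_1$ and $H_2$, then $[P_H^\circ]=[P_{H_1}^\circ][P_{H_2}^\circ]$. Since $\mathcal Z$ contains each $\mathcal B_G$ twice, the required norm is $O(b^{-2})$.

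*Connected patterns.* Let $H$ have $j$ genes. Partition $\Omega^j$ into sets $\Omega_G$ on which $W=N^{c(G)}\ell_G$. By linearity, it suffices to bound $\|[\mu^\circ]\mathcal Z\|$ for $\mu=\mathbf 1_{\Omega_G}P_H$.

Let $G_1,\dots,G_c$ be the components of $G$, and put
$$\nu_i=\bar LP_{G_i},\qquad \nu=\bar LP_G=\bigotimes_i\nu_i,\qquad h=d\mu^\circ/d\nu .$$
We have $|\mu^\circ|\le2^j\bar L\mu$. The data processing inequality and Eq. (3) give
$$\int h^2d\nu\le4^j\int_{\Omega_G}\frac{\ell_H^2}{\ell_G}\,dQ^j\le N^{c+\Theta_\kappa(H)-2+o(1)}.$$

Regard $h$ as a function of $c$ blocks of genes. It has $\nu_i$-mean zero in block $i$ for all values of the other blocks, because $\mu^\circ$ integrates to zero in each coordinate.

Take independent blocks $y_{i,1},\dots,y_{i,b}\sim\nu_i$ for each $i$, and form
$$\bar h=b^{-c}\sum_{a_1,\dots,a_c=1}^b h(y_{1,a_1},\dots,y_{c,a_c}).$$
Each summand, used as a density with respect to $\bigotimes_i\nu_i^{\otimes b}$, has the same unordered image $[\mu^\circ]\prod_i[\nu_i]^{b-1}$. Hence so does $\bar h$. The summands are orthogonal, and $\prod_i[\nu_i]^{b-1}$ is a factor of $\mathcal Z$. Therefore
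$$\|[\mu^\circ]\mathcal Z\|\le(\mathbb E\bar h^2)^{1/2}=b^{-c/2}\Big(\int h^2d\nu\Big)^{1/2}\le N^{-1+\Theta_\kappa(H)/2+o(1)}.$$
This is $o(1/N)$. □

*Proof of Theorem 1* Call $H$ *visible* if $\kappa(H)<\kappa$. Every other motif has $\Theta_\kappa(H)<0$.

For the upper bound, Lemma 2 estimates all visible densities within some $\delta_N\to0$, with probability tending to one. The one-gene density always equals one. Consider the points of $\Pi$ whose visible coordinates are within $\delta_N$ of the estimates. Output the midpoint of the range of $T$ over them, or zero if there are none. By compactness, the worst-case risk is at most the stated value plus $o(1)$.

For the lower bound, note that the pairs $(f,f')$ in the theorem form a rational polytope. By continuity it suffices to treat a rational pair. Such a pair is realized by modular patterns $F,F'$ on a common number $k$ of genes. Expanding the identity operator as $\prod_a((1-L_a)+L_a)$ gives
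$$[P_F]=\sum_{U\subseteq\{1,\dots,k\}}[P^\circ_{F|_U}]\,[Q]^{k-|U|},$$
and likewise for $F'$.

In the difference, the empty set and all visible motifs cancel, because their counts agree. Lemma 3 covers every remaining term. Hence, for every $a\le N$,
$$\big\|([P_F]^a-[P_{F'}]^a)\mathcal Z\big\|\le a\,\big\|([P_F]-[P_{F'}])\mathcal Z\big\|=o(1).$$

Build a random network from the pattern of Lemma 3, as many copies of $F$ as fit, and fewer than $k$ isolated genes. Name its genes uniformly at random, and do the same with $F'$. The two resulting laws of the data are at distance $o(1)$, while $T$ equals $T(f)+o(1)$ under one prior and $T(f')+o(1)$ under the other. Every estimator therefore has risk at least $\frac12(T(f)-T(f'))-o(1)$ under one of them. □

*Proof of Corollary 1* The first statement follows from Theorem 1. If $\kappa$ equals a motif threshold, move it slightly toward $\kappa(T)$ and use the fact that patients may be discarded. The second statement follows from the remarks after Lemma 1.

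For the third, run Algorithm 1 with $j=2$ and without the first group. Then $P_H(E)\to1$ and $P_{\mathbf I}(E)\to0$ whenever $\min_mn_m\to\infty$. The bound in Eq. (4) therefore tends to zero. □

### A.4 Common modules and edge overlaps

*Proof of Theorem 2* Fix $t>0$ and put $\kappa=t/r^2$. Write
$$C=\mathbf I+ry,\qquad G=\mathbf I+rA^G,\qquad |y|^2=\sum_m\omega_m\sum_{a<b}y_m(a,b)^2 .$$
The quadratic expansion of the Gaussian divergence gives, locally uniformly in $y$,
$$\kappa I_G(C)\to\tfrac t2|y-A^G|^2\qquad(r\to0).$$
It also shows that $y$ stays bounded when $\kappa I_H(C)\le1$.

*Lower bound.* Let $H$ have $j\ge3$ genes, and suppose that $r^2\kappa(H)<t$ along a sequence $r\to0$. Then $\Theta_\kappa(H)>0$ by Lemma 2. The term $G=H$ in Eq. (2) keeps the maximizers bounded, so they have a limit point $y$. Put $\alpha^2=\frac t2|y-A^H|^2$ and $w=\frac t2|A^H|^2$, with $\alpha\ge0$.

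The terms $G=H$ and $G=\mathbf I$, with the triangle inequality, give
$$\alpha\le1,\qquad \sqrt w\ge\sqrt{j-2+2\alpha^2}-\alpha .$$
Minimizing over $\alpha$ gives $w\ge1/2$ for $j=3$, and $w\ge(\sqrt j-1)^2$ for $j\ge4$. Also $|A^H|^2\le\frac j2\min(j-1,v-1)$. Hence $t\ge1/3$ for $j=3$, and
$$t\ge\frac{4(\sqrt j-1)^2}{j\min(j-1,v-1)}\qquad(j\ge4).$$
The right side equals $1/3$ at $j=4$, decreases until $j=v$, and increases afterwards. Its minimum is $t_v$. This proves the lower bound for every measure that is not pairwise.

*Upper bound.* Let $H$ be the $v$-clique common to all cancers, so that $T_{\rm com}=vf_H$. If $t>t_v$, then $w=\frac t2\binom v2>(\sqrt v-1)^2$. Choose $\alpha\in(0,1)$ with $w+2\alpha\sqrt w>v-1$, and take $y=(1+\alpha/\sqrt w)A^H$.

A pattern $G\in\mathcal M_v$ with $c$ components misses at least $\binom v2-\binom{v-c+1}2\ge\frac{c-1}{v-1}\binom v2$ edges in each cancer. Thus
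$$\tfrac t2|y-A^G|^2\ge\alpha^2+\frac{c-1}{v-1}\big(w+2\alpha\sqrt w\big)\ge\alpha^2+c-1 .$$
Every term in Eq. (2) therefore has limit at least $1-\alpha^2>0$. So $r^2\kappa(H)\le t$ for small $r$. □

*Proof of Proposition 1* By Bernstein's inequality for sample covariances, thresholding misclassifies a given pair with probability at most $\beta=O(\exp(-c_2r^2\min_mn_m))$. Each summand therefore has variance $O(\beta)$. Its mean is $1+O(\beta)$ for the $O(N)$ pairs counted by $o_S$, and exactly zero for all others.

By rotation invariance, a summand integrates to zero when either profile is replaced by an independent uniform one. So two summands are uncorrelated if one of their four genes is distinct from, and not adjacent to, the other three. Only $O(N^2)$ quadruples remain. The bias and variance of $\hat o_S$ are therefore both $O(\beta)$. □

### A.5 The limiting experiment

Put $\Lambda=N^\eta$. Implied constants may depend on $\epsilon$. Call vectors $a_1,\dots,a_N\in\mathbb R^d$ *$S$-regular* if
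$$|a_u|^2\le\Lambda,\qquad\Big|\sum_ua_u\Big|\le\Lambda^2\sqrt N,\qquad\Big\|\frac1N\sum_ua_ua_u^T-S\Big\|\le\frac{\Lambda^2}{\sqrt N}.$$

**Lemma 4** *Let $d\le\Lambda$ and $0\preceq S\preceq(1-\epsilon)I$. Let $(a_u)$ be $S$-regular and $(e_w)$ be $I$-regular. Put $V=I-S$, $\xi=N^{-1/2}\sum a_u$ and $\zeta=N^{-1/2}\sum e_w$. Then*
$$\frac{\operatorname{per}(1+a_u\cdot e_w)}{N!}=\big(1+O(N^{-1/3})\big)J(\xi,\zeta),$$
*where*
$$J(\xi,\zeta)=(\det V)^{-1/2}e^{\phi_0},\qquad \phi_0=\tfrac12|\zeta|^2-\tfrac12(\zeta-\xi)^TV^{-1}(\zeta-\xi).$$

*Proof* By Wick's formula, the permanent equals $\mathbb E\prod_u(g_0+a_u\cdot g)\prod_w(\bar g_0+e_w\cdot\bar g)$ for a standard complex Gaussian vector $(g_0,g)$. Substitute $g=g_0z/\sqrt N$ and integrate over $g_0$. The left side becomes
$$\frac{(N+d)!}{N!N^d\pi^d}\int_{\mathbb C^d}\frac{\prod_u(1+a_u\cdot z/\sqrt N)\prod_w(1+e_w\cdot\bar z/\sqrt N)}{(1+z\cdot\bar z/N)^{N+d+1}}\,dz. \tag{5}$$
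The prefactor is $\pi^{-d}(1+O(d^2/N))$. Put $\rho=\Lambda^3$.

*The outer region.* For $|z|\ge\rho$ and large $N$, regularity bounds the mean squared modulus of the $2N$ factors by $1+(1-\epsilon/3)|z|^2/N$. By the arithmetic–geometric mean inequality, the integrand has modulus at most
$$e^{-\epsilon\rho^2/6}(1+|z|^2/N)^{-d-1}.$$
Any part of this region thus contributes $O(N^de^{-\epsilon\rho^2/6})$. This is negligible relative to $J\ge e^{-2\Lambda^4/\epsilon}$.

*The inner region.* Write $z=\alpha+\mathrm i\beta$ and $\bar z=\alpha-\mathrm i\beta$, and restrict to $|\alpha|\le\rho$ and $|\beta|\le4\rho/\sqrt\epsilon$. The integrand extends holomorphically to complex $\beta$ of norm $O(\rho)$. There, Taylor expansion of the logarithms shows that it equals $e^{\phi}(1+O(\Lambda^{11}N^{-1/2}))$, with
$$\begin{aligned}\phi&=\xi\cdot z+\zeta\cdot\bar z-\tfrac12z^TSz-\tfrac12\bar z\cdot\bar z-z\cdot\bar z\\&=\phi_0-2|\alpha-\zeta/2|^2-\tfrac12(\beta-\mathrm i\beta_0)^TV(\beta-\mathrm i\beta_0).\end{aligned}$$
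Here $\beta_0=\alpha+V^{-1}(\xi-\zeta)$, so $|\beta_0|\le2\rho$.

For fixed $\alpha$, translate the $\beta$-ball by $\mathrm i\beta_0$, applying Cauchy's theorem on each chord parallel to $\beta_0$. On the connecting sides, $\operatorname{Re}\phi\le\phi_0-8\rho^2+2\rho^2$. Their total volume is $e^{O(d\log N)}$, so they are negligible.

After the translation, $e^\phi$ is a positive Gaussian function with negligible mass outside the region. Its full integral is
$$e^{\phi_0}(\pi/2)^{d/2}(2\pi)^{d/2}(\det V)^{-1/2}=\pi^dJ .$$
Substitution in Eq. (5) proves the lemma. □

*Proof of Theorem 3* Let $p=\sum_mp_m$ and $|k|=\sum_mk_m$. Write $x(u)$ as the blockwise normalization of a standard Gaussian vector $Z(u)\in\mathbb R^p$.

*Step 1: two estimates.* For every square-integrable $h$,
$$\operatorname{Var}\sum_uh(Z(u))\le N\max_m\|R_m\|\;\mathbb Eh(Z(1))^2. \tag{6}$$
To see this, expand $h$ in Hermite polynomials. Different terms are uncorrelated, and the covariance matrix of each nonconstant normalized term is an entrywise product of copies of the $R_m$. By Schur's theorem its norm is at most $\max_m\|R_m\|$.

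A function in $\mathcal S_k$, viewed as a function of $Z(u)$, is orthogonal to all polynomials of degree below $k_m$ in block $m$. Its Hermite expansion therefore gives $|\lambda_k(\varrho)|\le\prod_m|\varrho_m|^{k_m}$.

*Step 2: truncation.* Let $D=\lceil14\epsilon^{-1}\log N\rceil$. Comparison with the dimensions of spaces of polynomials shows that, for small enough $c_0$,
$$d:=\sum_{1\le|k|\le D}d_k\le\binom{p+D}p\le\Lambda,\qquad
\sum_{|k|>D}d_k(1-\epsilon)^{|k|}\le e^{-\epsilon D/2}\Big(\frac2\epsilon\Big)^p\le N^{-6}. \tag{7}$$

Let $e:\Omega\to\mathbb R^d$ list orthonormal bases of the spaces with $1\le|k|\le D$. Then $|e(x)|^2=d$. By the Funk–Hecke formula, $\zeta=N^{-1/2}\sum_ue(x(u))$ has diagonal covariance $\Gamma$, equal to $\Gamma_k$ on $\mathcal S_k$.

Put $\tilde\zeta=\zeta+\sigma g$, where $\sigma=\Lambda^{-4}$ and $g$ is an independent standard Gaussian vector.

*Step 3: conditional independence.* Write $Z=\sqrt{1-\epsilon}\,Y+\sqrt\epsilon\,Z'$, where $Z'$ has independent standard entries. The array $Y$ is independent of $Z'$ and has correlation matrices $(R_m-\epsilon I)/(1-\epsilon)$, of norm at most $2\Lambda$.

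Given $Y$, the profiles are independent, with densities $q_{Y(u)}$ relative to $Q$. Put
$$a(y)=\int e\,q_y\,dQ,\qquad \xi=N^{-1/2}\sum_ua(Y(u)),\qquad\tau(y)=\|q_y-1-a(y)\cdot e\|_{L^2(Q)}.$$
Jensen's inequality gives $|a(y)|^2\le d$.

Two conditionally independent copies of $x(u)$ are distributed as genes with correlation $1-\epsilon$ in every cancer. Hence $S=\mathbb E\,aa^T$ is diagonal, with entries $\lambda_k(1-\epsilon,\dots,1-\epsilon)\in[0,1-\epsilon]$. For the same reason, Eq. (7) gives $\mathbb E\tau^2\le N^{-6}$.

Call $Y$ good if $(a(Y(u)))$ is $S$-regular and $\sum_u\tau(Y(u))\le1/N$. Call $(x,g)$ good if $(e(x(u)))$ is $I$-regular and $|g|\le\Lambda$. By Eq. (6) and Markov's inequality, both are good with probability $1-O(1/\Lambda)$, uniformly in $R$.

*Step 4: $\tilde\zeta$ is asymptotically sufficient.* Present the profiles in random order. Given $Y$, their density relative to $Q^N$ is $\operatorname{per}(q_{Y(u)}(x(w)))/N!$. For good $Y$, replacing each $q_y$ by $1+a(y)\cdot e$ changes this density by at most $e^{1/N}-1$ in $L^1$.

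For good $(x,g)$, Lemma 4 identifies the new expression as $(1+O(N^{-1/3}))J(\xi,\zeta)$. The gradient of $\log J$ in $\zeta$ is $O(\Lambda^2)$, so this also equals $(1+O(1/\Lambda))J(\xi,\tilde\zeta)$.

Let $\mu$ be the law of $(x,\tilde\zeta)$ for $x\sim Q^N$, restricted to the good set. We have shown that the law of $(x,\tilde\zeta)$ under $R$ is within $O(1/\Lambda)$ of
$$F_R(\tilde\zeta)\,\mu,\qquad F_R(\cdot)=\mathbb E_R\big[\mathbf 1_{Y\text{ good}}\,J(\xi,\cdot)\big].$$
Under this measure, the conditional law of $x$ given $\tilde\zeta$ is that of $\mu$, which does not depend on $R$. This conditional law regenerates the data from $\tilde\zeta$ with error $O(1/\Lambda)$.

*Step 5: $\tilde\zeta$ is nearly Gaussian.* For a Borel set $A$, let $\varphi(z)=\Pr(z+\sigma g\in A)$. Its derivatives of order $i\le3$ have operator norm $O(\sigma^{-i})$.

Given $Y$, the vector $\zeta-\xi$ is a sum of $N$ independent centered vectors of norm at most $2\sqrt{d/N}$. Its covariance $\hat V$ has mean $V=I-S$, and Eq. (6) gives $\mathbb E\|\hat V-V\|_F^2\le2\Lambda d^2/N$. Lindeberg's replacement method, followed by interpolation between Gaussian covariances, replaces $\zeta-\xi$ in $\mathbb E\varphi(\zeta)$ by an independent $\mathcal N(0,V)$ vector. The error is
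$$O\big(\sigma^{-3}d^{3/2}N^{-1/2}+\sigma^{-2}\sqrt d\;\mathbb E\|\hat V-V\|_F\big).$$

It remains to treat $\xi$. Each coordinate of $a$ is a Gaussian smoothing of a function bounded by $\sqrt d$. As functions of $Y$, the coordinates of $\xi$ therefore satisfy $|\nabla\xi_l|=O(\sqrt d)$ and $\|\nabla^2\xi_l\|=O(\sqrt{d/N})$.

Let $\Sigma$ be the covariance of $Y$, let $Y'$ be an independent copy, and put
$$U_{ll'}=\int_0^1\nabla\xi_{l'}(Y)^T\,\Sigma\,\nabla\xi_l\big(\theta Y+\sqrt{1-\theta^2}\,Y'\big)\,d\theta .$$
Gaussian integration by parts gives $\mathbb E[\xi_lh(\xi)]=\sum_{l'}\mathbb E[U_{ll'}\partial_{l'}h(\xi)]$ for smooth $h$. In particular $\mathbb EU=\operatorname{Cov}\xi$. The Gaussian Poincaré inequality gives $\operatorname{Var}U_{ll'}=O(\Lambda^3d^2/N)$.

Interpolate along $\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi'$, where $\xi'$ is an independent Gaussian vector with the same covariance. This replaces $\xi$ by $\xi'$ with error $O\big(\sigma^{-2}\sum_{l,l'}\mathbb E|U_{ll'}-\mathbb EU_{ll'}|\big)$.

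All errors in this step are $O(\Lambda^{14}N^{-1/2})$, uniformly in $A$. Since $\operatorname{Cov}\xi+V=\Gamma$, the law of $\tilde\zeta$ is this close to $\mathcal N(0,\Gamma+\sigma^2I)$. Since $\Gamma\succeq\epsilon I$, removing $\sigma^2I$ costs $O(\sigma^2\sqrt d)$.

*Step 6: the remaining coordinates.* Off-diagonal entries of $R_m$ have modulus at most $1-\epsilon$, so $|\Gamma_k-1|\le N(1-\epsilon)^{|k|}$. By Eq. (7),
$$\sum_{|k|>D}d_k(\Gamma_k-1)^2\le N^{-4}.$$
Independent $\mathcal N(0,\Gamma_kI_{d_k})$ vectors with $|k|>D$ can therefore be replaced by standard ones, at a total variation cost of $O(N^{-2})$.

Experiment (i) is thus within $O(1/\Lambda)$ of observing independent $\mathcal N(0,\Gamma_kI_{d_k})$ vectors for all $k\ne0$. Their squared norms are sufficient and form experiment (ii). □
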